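# Hogwild! over Distributed Local Data Sets: A Sharp Delay Threshold for Cancelling Client Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In Hogwild! over distributed local data sets, compute nodes run SGD on their own data and a server adds up their updates. For heterogeneous, $\mu$-strongly convex problems, linearly increasing sample sizes give error $O(1/K)$ with about $\sqrt K$ communication rounds, where $K$ is the number of gradient computations. We ask whether delays can lower this number when the update rule is left unchanged. We measure the delay $D$ as a sum of step sizes and prove a sharp threshold. If $D\le 1/(e\mu)$, then $\Theta(\sqrt K)$ rounds are necessary and sufficient. If $D>1/(e\mu)$ and Hessians are Lipschitz, then $O(K^{1/(2\beta)})$ rounds suffice for every $\beta\in(1,2]$ with $\beta<e\mu D$. With delay $O(\ln K/\mu)$, polylogarithmically many rounds suffice for analytic objectives such as regularized logistic regression. The schedules are fixed in advance and use no control variates, server step size or subtraction of models.

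## 1 Introduction

We consider the stochastic optimization problem

$$\min_w\Big\{F(w)=\frac1n\sum_{c=1}^nF_c(w)\Big\},\qquad F_c(w)=\mathbb E_{\xi\sim\mathcal D_c}[f(w;\xi)],$$

where $\mathcal D_c$ is the local data set of compute node $c$ and $n\ge2$. The function $F$ is $\mu$-strongly convex with minimizer $w_*$.

Van Dijk et al. (2020) solve this problem with a distributed form of Hogwild! (Recht et al., 2011). In round $i$ the nodes together perform $s_i$ local SGD steps of size $\eta_i$. Node $c$ reports the sum $U_{i,c}$ of its gradients, and the server sets

$$v_{i+1}=v_i-\eta_i\sum_{c=1}^nU_{i,c}.\tag{1}$$

The nodes may work from an old global model. We write $v_{k(i)}$, with $k(i)\le i$, for the model from which round $i$ starts.

**Definition 1.** A *schedule* is a list $(s_i,\eta_i,k(i))_{0\le i<T}$ fixed in advance. The *length* of round $i$ is $\gamma_i=\eta_is_i$. The schedule has *delay at most $D$* if, for all $i$,

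$$\gamma_{k(i)}+\dots+\gamma_i\le D.\tag{2}$$

Van Dijk et al. introduce asynchrony on purpose. They take a delay function $\tau(t)\approx\sqrt{t/\ln t}$ that Hogwild! is known to tolerate, and spend it on almost linearly increasing sample sizes. Up to a logarithm, this gives $T=O(\sqrt K)$ rounds for $K=\sum_is_i$ gradient computations. They leave open whether larger delay functions are permissible. We ask what a larger delay would buy: *how does the number of rounds needed for error $O(1/K)$ depend on the delay?*

The obstacle is client drift. During a round each node moves towards its own minimizer, which biases the update in proportion to the round length. With short delays, these biases all reach the final model with the same sign. A sufficiently delayed recursion overshoots, and we show that the overshoot can be timed so that the biases cancel for all Hessians at once.

**Contributions.** All statements concern the number of rounds needed for $\mathbb E\|v_T-w_*\|^2=O(1/K)$.

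**[I]** If $\mu D\le1/e$, every schedule needs $\Omega(\sqrt K)$ rounds, already on a one-dimensional quadratic problem (Theorem 3). So below this delay, sample sizes cannot usefully grow faster than linearly (Corollary 2).

**[II]** If $\mu D>1/e$, then $O(K^{1/(2\beta)})$ rounds suffice for every $\beta\in(1,2]$ with $\beta<e\mu D$ (Theorem 1). The constant $1/e$ is therefore sharp, for every condition number and every $n$. For $\mu D>2/e$ we obtain $O(K^{1/4})$ rounds with cubically increasing sample sizes.

**[III]** If $\mu D<1$, polynomially many rounds remain necessary, and the exponent tends to $1/2$ as $\mu D\downarrow1/e$ (Theorem 3).

**[IV]** With delay $7\ln K/\mu$, analytic objectives need only $O(\ln^8K)$ rounds (Theorem 2). Compared with short delays, this is an exponential reduction.

## 2 Related Work

**Biased Local Data (heterogeneous).** For uncorrected local SGD on strongly convex problems, the best guarantee we know of is $O(\sqrt K)$ rounds (Koloskova et al., 2020, and van Dijk et al., 2020, up to logarithms; Qin et al., 2022). Li et al. (2021) prove asymptotic normality when the number of local steps grows sublinearly. Karimireddy et al. (2020) prove an $\Omega(T^{-2})$ error for synchronous federated averaging on a two-node quadratic example, and our hard instance is a variant of theirs. Further lower bounds are due to Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026). Charles and Konečný (2020) and Wang (2026) study the bias of a fixed local update rule. These lower bounds do not treat delays.

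**Drift Correction.** Drift can be avoided by changing the update rule. Minibatch SGD takes no local steps, and SCAFFOLD uses control variates (Karimireddy et al., 2020). For such methods the number of rounds grows only logarithmically with the accuracy, and we do not claim to improve on them. Closest to our work, Mangold et al. (2025) cancel the first-order bias of federated averaging by Richardson–Romberg extrapolation, which subtracts the outputs of two runs. Theorem 1 cancels this term within a single run of (1), and Theorem 2 goes beyond every fixed order.

**Asynchronous Training.** Convergence analyses usually treat delay as a cost (Nguyen et al., 2018; Arjevani et al., 2020; Mishchenko et al., 2022). Maziane et al. (2026) report that overlapping local steps with communication can hurt on strongly heterogeneous data. Mitliagkas et al. (2016) observe that staleness acts like momentum. We know of no earlier result in which staleness removes heterogeneity bias.

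**Tools.** The constant $1/e$ is the classical oscillation threshold for delay equations (Győri and Ladas, 1991; Chatzarakis et al., 2008). Lemma 1 and the positivity argument in Supplemental Material D.1 are standard in that theory. Theorem 2 uses the ideas of equal-weight quadrature (Gautschi, 1976) and defect correction (Stetter, 1978).

## 3 Hogwild! & Designed Delays

### 3.1 Asynchronous SGD over Local Data Sets

**Algorithm 1 (round $i$).**

1. Each node $c$ sets $w=v_{k(i)}$ and $U_{i,c}=0$.
2. It repeats $s_i/n$ times: draw a fresh $\xi\sim\mathcal D_c$, compute $g=\nabla f(w;\xi)$, add $g$ to $U_{i,c}$, and replace $w$ by $w-\eta_ig$.
3. It sends $U_{i,c}$ to the server, which applies (1).

This is the algorithm of van Dijk et al. with equal node weights, in the case where broadcasts consist of complete rounds and take effect at round boundaries. We add one freedom: any earlier broadcast may be used, and used again. Equivalently, a round may be computed as soon as $v_{k(i)}$ is available, with its upload delivered late. Broadcasts that arrive in mid-round, and delays that differ between nodes, are outside our model.

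We group rounds into *stages*, and $x_j$ denotes the global model at the start of stage $j$. Each stage has a *cap* $\bar\eta$ on the step size. A round of length $\gamma$ then uses

$$s=n\lceil\gamma/(n\bar\eta)\rceil\le\gamma/\bar\eta+n$$

samples and step size $\gamma/s\le\bar\eta$.

### 3.2 Recipe for Bounded Delay

Let $H=\nabla^2F(w_*)$ and translate so that $w_*=0$. Suppose that stage $j$ has total length $\delta_j$ and consists of rounds of length $\gamma$ started from $x_{\pi(j)}$. To first order,

$$x_{j+1}\approx x_j-\delta_jHx_{\pi(j)}-\delta_j\gamma\, b,$$

where $b$ is an unknown drift vector. We pick a number $\nu<\mu$ and let the round lengths follow the scalar recursion

$$y_0=1,\qquad y_{j+1}=y_j-\delta_j\nu\,y_{\pi(j)},\tag{3}$$

by taking $\gamma\approx y_{\pi(j)}$. Then $x_j=-y_j(H-\nu I)^{-1}b$ solves the first-order recursion, whatever $H$ and $b$ are. It remains to drive $y_j$ to zero while all round lengths stay positive. A long enough delay does this.

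**Lemma 1.** *Let $d\ge1$ be an integer and $d\delta\nu>1/e$. The sequence given by $z_0=1$ and $z_{j+1}=z_j-\delta\nu z_{\max(0,j-d)}$ has a nonpositive term.*

**Recipe A.** Given $\beta\in(1,2]$ with $\beta<e\mu D$, choose $\nu\in(1/(eD),\mu/\beta)$. Choose $\delta\le1/L$, where $L$ is the smoothness constant, and an integer $d$ with $(d+1)\delta\le D$ and $d\delta\nu>1/e$. This is possible for large $d$. Fix an integer $J$.

- *Main stages*, $j<J$: set $\pi(j)=j$ and $\delta_j=\delta$.
- *Closing stages*, $j\ge J$: set $\pi(j)=\max(J,j-d)$ and $\delta_j=\delta$, until (3) would first give $y_{j+1}\le0$. Shorten this last stage so that $y_{j+1}=0$, and stop.

Stage $j$ consists of $N_j=\lceil\delta_j/y_{\pi(j)}\rceil$ rounds of length $\delta_j/N_j$, all started from $x_{\pi(j)}$, with cap $y_{\pi(j)}^{2\beta}$.

By Lemma 1, the number of closing stages is finite, and it does not depend on $J$. The sample sizes satisfy $s_i=\Theta(i^{2\beta-1})$, and the step size after $t$ gradient computations is $\Theta(1/t)$.

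### 3.3 Recipe for Logarithmic Delay

To cancel many orders of drift, we use two lists of round lengths whose higher moments agree.

**Lemma 2.** *For every $\delta>0$ and integer $r\ge3$ there are multisets $P,Q\subset(0,2\delta/r)$, with $|P|=r^6+r$ and $|Q|=r$, such that*

$$\sum_{\gamma\in P}\gamma=2\delta,\qquad\sum_{\gamma\in Q}\gamma=\delta,\qquad\sum_{\gamma\in P}\gamma^l=\sum_{\gamma\in Q}\gamma^l\quad(2\le l<r).$$

The updates of the $P$-rounds minus those of the $Q$-rounds would be almost free of drift, but the server cannot subtract. We obtain the minus sign from an equilibrium. If a stale update is injected again and again, the model settles at a point where the fresh update is its negative.

**Recipe B.** Put $\delta=1/(3L)$, $\rho=1-\mu\delta/2$, $r=\lceil\ln K\rceil$, $J=\lceil6(L/\mu)\ln K\rceil$ and $E=\lceil2\ln K\rceil$.

For $S\in\{P,Q\}$, an *$S$-phase with parameter $\eta$* has stages $j=0,\dots,J-1$. Stage $j$ has cap $\eta\rho^{-(J-1-j)}$ and consists of:

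- one round of each length in $S$, started from the current model $x_j$;
- one round of each length in $Q$, started from the model $x_0$ at the beginning of the phase.

Run epochs $p=0,\dots,E-1$. Epoch $p$ is a $Q$-phase followed by a $P$-phase, both with parameter $\eta^{(p)}=\frac{72}{\mu K}(3/2)^{E-1-p}$.

## 4 Convergence Rate for Strongly Convex Problems

**Assumption 1.** Every $f(\cdot;\xi)$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex with $\mu<L$, and $\|\nabla f(w_*;\xi)\|\le\sigma$ for all $\xi$.

**Assumption 2.** Every $F_c$ has an $M$-Lipschitz Hessian.

**Assumption 3.** Every $F_c$ is real analytic near $w_*$.

Gradients are bounded only at $w_*$, which is automatic for finite data sets. Least squares and regularized logistic regression on finite data sets satisfy all three assumptions, provided that $F$ is strongly convex.

### 4.1 Upper Bound Convergence Rate

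The schedules below depend only on $n,\mu,L,D,\beta$ and $K$. The hidden constants also depend on bounds for $\sigma$, $M$ and $\|v_0-w_*\|$. In Theorem 2 they further depend on the radius and size of holomorphic extensions of the $\nabla F_c$ at $w_*$.

**Theorem 1.** *Let Assumption 1 hold and let $D>0$. Suppose that $\beta=1$, or that Assumption 2 holds and $\beta\in(1,2]$ satisfies $\beta<e\mu D$. For all large $K$ there is a schedule with delay at most $D$ and at most $K$ gradient computations such that*

$$T=O\big(K^{1/(2\beta)}\big),\qquad\mathbb E\|v_T-w_*\|^2=O(1/K).$$

**Theorem 2.** *Let Assumptions 1–3 hold. For all large $K$, Recipe B has delay at most $7\ln K/\mu$, uses at most $K$ gradient computations, and satisfies*

$$T=O\big((L/\mu)\ln^8K\big),\qquad\mathbb E\|v_T-w_*\|^2=O(1/K).$$

The proofs are in Supplemental Material B and C. We have not optimized the constant in $O(1/K)$, and it depends on $L/\mu$.

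### 4.2 Lower Bound Convergence Rate

Let $a=\min\{1/2,(L-\mu)/(L+\mu)\}$. For $\lambda>0$, define the one-dimensional problem $\mathcal Q_\lambda$ in which node $c$ has losses

$$\tfrac12\lambda_cw^2+(\zeta_c+\xi)w,\qquad\xi\text{ uniform on }\{-1,1\}.$$

Here $(\lambda_1,\zeta_1)=((1+a)\lambda,1)$, $(\lambda_2,\zeta_2)=((1-a)\lambda,-1)$, and $(\lambda_c,\zeta_c)=(\lambda,0)$ for $c>2$. Then $F(w)=\lambda w^2/2$. For $\lambda\in[\mu,(\mu+L)/2]$, Assumptions 1–3 hold with uniform constants.

For a given schedule, let $\mathcal E(\lambda)$ be the average of $\mathbb E[v_T^2]$ on $\mathcal Q_\lambda$ over the two starting points $v_0=\pm1$.

**Theorem 3.**

*(a) Suppose that (2) holds with $D=1/(e\lambda)$ for all $i\ge i_0$, and let $K_0=\sum_{i<i_0}s_i$. Then*

$$\mathcal E(\lambda)\ge\frac{c_0}{(1+K_0)T^2},$$

*where $c_0>0$ depends only on $n$, $a$ and $\lambda$.*

*(b) Let $1/e<\mu D<1$. There is an exponent $\chi(D)>0$ such that schedules with delay at most $D$ and $\mathcal E(\lambda)=O(1/K)$, uniformly over $\lambda\in[\mu,(\mu+L)/2]$, have $T=\Omega(K^{\chi(D)})$. Moreover, $\chi(D)\to1/2$ as $\mu D\downarrow1/e$.*

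Part (a) with $\lambda=\mu$, together with Theorem 1, gives the threshold.

**Corollary 1.** *Fix $D>0$. Under Assumptions 1 and 2, error $O(1/K)$ can be guaranteed with $o(\sqrt K)$ rounds and delay at most $D$ if and only if $D>1/(e\mu)$.*

We can also state the lower bound for delay functions that count iterations.

**Corollary 2.** *Consider an infinite schedule and put $t_i=s_0+\dots+s_i$. Suppose that $\eta_i\le\alpha/t_i$ and $s_{k(i)}+\dots+s_i\le\tau(t_i)$, where*

$$\limsup_{t\to\infty}\tau(t)/t<1-\exp\big(-1/(e\alpha\mu)\big).$$

*If the error on $\mathcal Q_\mu$ after round $i$ is $O(1/t_i)$ from both starting points, then $t_i=O(i^2)$.*

The step sizes of van Dijk et al. satisfy $\eta_i\le36/(\mu t_i)$. For such step sizes, enlarging the delay function from $\sqrt{t/\ln t}$ all the way to $t/100$ does not permit superlinear growth of the sample sizes in Algorithm 1.

## 5 Conclusion

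Over heterogeneous data, $\sqrt K$ rounds are optimal for the additive rule (1) exactly as long as the delay is at most $1/(e\mu)$. Beyond this point, delay can be used to cancel client drift, and a logarithmic delay leaves only polylogarithmically many rounds. We have not determined the exact exponent above the threshold. It is also open whether a large constant delay suffices for $K^{o(1)}$ rounds.

# Supplementary Material

Throughout, $w_*=0$ and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The letter $C$ denotes constants that do not depend on $K$, $J$ or the stage. We use that $x\mapsto x-\delta\nabla F(x)$ is $(1-\mu\delta)$-Lipschitz for $\delta\le1/L$.

## A Analysis of One Stage

Let $\Phi_c^t$ be the flow of $\dot w=-\nabla F_c(w)$. Define

$$G_\gamma(x)=\frac1\gamma\sum_c\big(x-\Phi_c^{\gamma/n}(x)\big)=\frac1n\sum_c\int_0^1\nabla F_c\big(\Phi_c^{u\gamma/n}(x)\big)\,du.$$

**Lemma 3.** *Let $\gamma\le1/L$. Under Assumption 1,*

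$$\|G_\gamma(x)-\nabla F(x)\|\le C\gamma(1+\|x\|).\tag{4}$$

*Under Assumptions 1 and 2, for all $x$ and all $\|y\|\le1$,*

$$\|(G_\gamma-\nabla F)(x)-(G_\gamma-\nabla F)(y)\|\le C\gamma\|x-y\|,\tag{5}$$

$$\|G_\gamma(x)-Hx-\gamma b\|\le C(\gamma^2+\|x\|^2),\tag{6}$$

*where $b=-\frac1{2n^2}\sum_c\nabla^2F_c(0)\nabla F_c(0)$.*

**Proof.** The gradient flow of a convex function is nonexpansive, and its speed does not increase. Hence $\|\Phi_c^t(x)-x\|\le t(\sigma+L\|x\|)$, which gives (4).

For (5), put $h=\Phi_c^t(y)-y$, so that $\|h\|\le Ct$. Nonexpansiveness gives $\|\Phi_c^t(x)-x-h\|\le tL\|x-y\|$. Therefore $\nabla F_c(\Phi_c^t(x))$ is within $tL^2\|x-y\|$ of $\nabla F_c(x+h)$. By Assumption 2,

$$\|\nabla F_c(x+h)-\nabla F_c(x)-\nabla F_c(y+h)+\nabla F_c(y)\|\le M\|h\|\,\|x-y\|.$$

Averaging over $c$ and $t\in[0,\gamma/n]$ proves (5).

Finally, $\nabla F_c(\Phi_c^t(0))=\nabla F_c(0)-t\nabla^2F_c(0)\nabla F_c(0)+O(t^2)$, so $G_\gamma(0)=\gamma b+O(\gamma^2)$. Combine this with (5) at $y=0$ and with $\nabla F(x)=Hx+O(\|x\|^2)$ to get (6). ∎

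**Lemma 4.** *Consider a stage of total length at most $1/L$ whose step sizes are at most $\bar\eta$. Suppose that its starting models $v_{k(i)}$ are determined before the stage and have norm at most $X$. Then the stage changes the global model by*

$$-\sum_i\gamma_iG_{\gamma_i}(v_{k(i)})+\varepsilon,$$

*where, conditionally on the past, $\|\varepsilon\|_4\le C\sqrt{\bar\eta}\,(1+X)$.*

**Proof.** We use Burkholder's inequality in Hilbert space (see Pinelis, 1994): a martingale that starts at zero and has increments bounded by $b_l$ satisfies $\|Z\|_4\le C(\sum b_l^2)^{1/2}$.

Fix a round and a node. Let $w_0,\dots,w_m$ be the local iterates, $\eta$ the step size, and $h=m\eta=\gamma/n$. The quantity $\sigma+L\|w_l\|$ grows by a factor of at most $1+\eta L$ per step. So all stochastic gradients, and the speed of the flow from $w_0$, are at most $B=e(\sigma+LX)$. Put

$$Z_l=\eta\sum_{j<l}\big(\nabla f(w_j;\xi_j)-\nabla F_c(w_j)\big),\qquad\Delta_l=w_l-\Phi_c^{l\eta}(w_0)+Z_l.$$

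Then $\|Z_l\|_4\le CB\sqrt{\eta h}$. By $L$-smoothness,

$$\|\Delta_{l+1}\|\le\|\Delta_l\|+\eta L\big(\|\Delta_l\|+\|Z_l\|+\eta B\big).$$

Since $\eta\le h\le1/L$, iterating gives $\|\Delta_m\|_4\le CBh\sqrt\eta$.

The error $\varepsilon$ is the sum of $\Delta_m-Z_m$ over all rounds and nodes. The values $h$ sum to at most $1/L$, so the terms $\Delta_m$ contribute at most $CB\sqrt{\bar\eta}$. The terms $Z_m$ concatenate to a single martingale with $\sum b_l^2\le4B^2\bar\eta/L$, so they contribute at most the same order. ∎

## B Bounded Delay

### B.1 Proof of Lemma 1

Put $\theta=\delta\nu$ and suppose that all $z_j$ are positive. Then the sequence decreases, so $z_{j+1}\le(1-\theta)z_j\le e^{-\theta}z_j$.

Suppose that $z_{j+1}\le e^{-u}z_j$ for all large $j$, with $u>0$. Then $z_{j-d}\ge e^{du}z_j$ for all large $j$, and so

$$z_{j+1}\le(1-\theta e^{du})z_j\le\exp(-\theta e^{du})z_j.$$

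Since $\theta e^{du}\ge(ed\theta)u$ and $ed\theta>1$, we can repeat this argument with arbitrarily large $u$. Once $\theta e^{du}\ge1$, the first inequality contradicts positivity. ∎

### B.2 Proof of Theorem 1

For $\beta>1$ we use Recipe A. For $\beta=1$ we use only its main stages, with $\nu=\mu/2$ and $\delta=\min(D,1/L)$.

**Cost.** The delay is at most $(d+1)\delta\le D$, or at most $\delta$ when $\beta=1$. In the main stages, $y_j=(1-\delta\nu)^j$. In the closing stages, the numbers $\delta_j$ and $y_{\pi(j)}/y_J$ are positive and independent of $J$. Summing geometric series, the schedule has $O(1/y_J)$ rounds and at most $C_1y_J^{-2\beta}$ samples.

Take the largest $J$ with $C_1y_J^{-2\beta}\le K$. Then $y_J=\Theta(K^{-1/(2\beta)})$. It remains to bound the final error by $Cy_J^\beta$ in $\|\cdot\|_2$.

**A first bound.** Write $g_j=\delta_j/N_j$ for the round length in stage $j$. It satisfies

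$$0\le y_{\pi(j)}-g_j\le y_{\pi(j)}^2/\delta_j.$$

By Lemma 4,

$$x_{j+1}=x_j-\delta_jG_{g_j}(x_{\pi(j)})+\varepsilon_j,\qquad\|\varepsilon_j\|_4\le Cy_{\pi(j)}^\beta\big(1+\|x_{\pi(j)}\|_4\big).\tag{7}$$

For $j<J$, inequality (4) gives

$$\|x_{j+1}\|_4\le(1-\mu\delta+Cy_j)\|x_j\|_4+Cy_j.$$

Because $\nu<\mu$, the ratio $(1-\mu\delta+Cy_j)/(1-\nu\delta)$ is at most a constant below $1$ from some fixed index on. Hence $\|x_j\|_4\le Cy_j$ for $j\le J$. This proves the case $\beta=1$.

There are boundedly many closing stages, so (4) and (7) also give $\|x_j\|_4\le Cy_J$ for $j\ge J$. Thus $\|x_{\pi(j)}\|_4\le Cy_{\pi(j)}$ in every stage.

**Cancellation.** Insert (6) into (7) and use $\beta\le2$. This gives

$$x_{j+1}=x_j-\delta_jHx_{\pi(j)}-\delta_jy_{\pi(j)}b+r_j,\qquad\|r_j\|_2\le Cy_{\pi(j)}^\beta.$$

Let $p=-(H-\nu I)^{-1}b$, so that $Hp+b=\nu p$ and $\|p\|\le\|b\|/(\mu-\nu)$. By (3), the difference $z_j=x_j-y_jp$ satisfies

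$$z_{j+1}=z_j-\delta_jHz_{\pi(j)}+r_j.$$

In the main stages, $\|z_{j+1}\|_2\le(1-\mu\delta)\|z_j\|_2+Cy_j^\beta$. Since

$$(1-\delta\nu)^\beta\ge1-\beta\delta\nu>1-\mu\delta,$$

we get $\|z_J\|_2\le Cy_J^\beta$. The closing stages read only models with index at least $J$, so they increase this bound by a constant factor. At the final index $y_j=0$, and therefore $v_T=z_j$. Hence $\|v_T\|_2\le Cy_J^\beta$. ∎

## C Logarithmic Delay

### C.1 Proof of Lemma 2

Let $\mathsf T_l$ be the Chebyshev polynomials. Suppose that real numbers $\Lambda_1,\dots,\Lambda_{r-1}$ satisfy $\sum_l2|\Lambda_l|/l<\ln2$. We first construct $x_1,\dots,x_r\in(-1,1)$ with

$$\sum_j\mathsf T_l(x_j)=\Lambda_l\qquad(1\le l<r).\tag{8}$$

Let $c_0=1,c_1,\dots$ be the Taylor coefficients of $\exp(-\sum_{l<r}2\Lambda_lz^l/l)$. Then $\sum_{l\ge1}|c_l|<1$. So the function $g(\theta)=\sum_{l<r}c_l\cos((r-l)\theta)$ has sign $(-1)^j$ at $\theta=j\pi/r$, and it has $r$ distinct zeros $\theta_j\in(0,\pi)$.

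The polynomial $p(z)=\sum_{l<r}c_l(z^l+z^{2r-l})$ has degree $2r$ and satisfies $p(0)=1$ and $p(e^{i\theta})=2e^{ir\theta}g(\theta)$. Consequently

$$p(z)=\prod_j(1-ze^{i\theta_j})(1-ze^{-i\theta_j}).$$

Comparing the coefficients of $z^l$ in $\ln p(z)$ for $l<r$ gives (8) with $x_j=\cos\theta_j$.

Let $x_j^0$ be the points obtained when all $\Lambda_l=0$. Next put $y=r^{-5}$ and, for a polynomial $\varphi$,

$$\Lambda(\varphi)=-r^6\big[\varphi(1-y)-\varphi(1)+y\varphi'(1)\big].$$

Since $|\mathsf T_l''|\le l^4/3$ on $[-1,1]$, we have $|\Lambda(\mathsf T_l)|\le l^4/(6r^4)$. Thus $\sum_{l<r}2|\Lambda(\mathsf T_l)|/l\le1/12$. Let $x_j$ be the points obtained for $\Lambda_l=\Lambda(\mathsf T_l)$. By linearity and $\Lambda(1)=0$,

$$\sum_j\varphi(x_j)-\sum_j\varphi(x_j^0)=\Lambda(\varphi)\qquad(\deg\varphi<r).\tag{9}$$

Let $Q$ consist of the numbers $\frac\delta r(1-x_j^0)$. Let $P$ consist of the numbers $\frac\delta r(1-x_j)$ and $r^6$ copies of $\frac\delta ry$. Since $\Lambda(\mathsf T_1)=0$, we have $\sum x_j=\sum x_j^0=0$, so the sums of $Q$ and $P$ are $\delta$ and $2\delta$. For $2\le l<r$ and $\varphi(x)=(1-x)^l$, the right side of (9) is $-r^6y^l$. This is the required equality of moments. ∎

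### C.2 Proof of Theorem 2

**Cost.** A stage has length at most $3\delta=1/L$, so the delay is at most $J/L\le7\ln K/\mu$. There are at most $2EJ(r^6+2r)=O((L/\mu)\ln^8K)$ rounds. The number of samples is at most

$$nT+\sum_p\frac{2\cdot3\delta}{(1-\rho)\eta^{(p)}}\le nT+\frac K2,$$

which is at most $K$ for large $K$.

**Reference points.** For $S\in\{P,Q\}$ write

$$R_S(x)=\sum_{\gamma\in S}\gamma G_\gamma(x)=m_S\nabla F(x)+W_S(x),$$

with $m_P=2\delta$ and $m_Q=\delta$. By (4) and (5), for all $x$ and $\|y\|\le1$,

$$\|W_S(0)\|\le C/r,\qquad\|W_S(x)-W_S(y)\|\le(C/r)\|x-y\|.\tag{10}$$

By Assumption 3, the flows $\Phi_c^t(0)$ are analytic near $t=0$. So $\gamma G_\gamma(0)$ is a power series in $\gamma$ whose $l$-th coefficient has norm at most $C^l$. Its constant term is zero, and so is its linear term, because $\nabla F(0)=0$. By Lemma 2, for large $K$,

$$\|R_P(0)-R_Q(0)\|\le2(r^6+2r)(C/r)^r\le e^{-r}\le1/K.\tag{11}$$

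By (10), for large $K$ the map $x\mapsto x-R_Q(x)-R_Q(0)$ is a contraction of the closed unit ball into itself. Its fixed point $u_*$ satisfies $R_Q(u_*)=-R_Q(0)$.

Assign the reference pair $(\bar u,\bar x)=(0,u_*)$ to a $Q$-phase and $(\bar u,\bar x)=(u_*,0)$ to a $P$-phase. In both cases, using (11) for the second,

$$\|R_S(\bar x)+R_Q(\bar u)\|\le1/K.\tag{12}$$

**One phase.** Let an $S$-phase with parameter $\eta$ start at $u=x_0$, and put $Y=\|u-\bar u\|_2$. By Lemma 4,

$$x_{j+1}=x_j-R_S(x_j)-R_Q(u)+\varepsilon_j.$$

Every step size is at most the cap $\bar\eta_j=\eta\rho^{-(J-1-j)}$, and also at most the round length, which is below $2\delta/r$. Therefore

$$\|\varepsilon_j\|_2\le C\min\{\bar\eta_j,1/r\}^{1/2}\big(1+\|x_j\|_2+\|u\|_2\big).$$

Since $\nabla F$ is a bijection, we can define $z$ by

$$m_S\big(\nabla F(z)-\nabla F(\bar x)\big)=-\delta\big(\nabla F(u)-\nabla F(\bar u)\big).\tag{13}$$

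Then $\|z-\bar x\|\le(L/\mu)\|u-\bar u\|$. Substituting (13) into the recursion gives

$$\begin{aligned}x_{j+1}-z={}&x_j-z-m_S\big(\nabla F(x_j)-\nabla F(z)\big)-\big[W_S(x_j)-W_S(\bar x)\big]\\&-\big[W_Q(u)-W_Q(\bar u)\big]-\big[R_S(\bar x)+R_Q(\bar u)\big]+\varepsilon_j.\end{aligned}$$

Let $d_j=\|x_j-z\|_2$. By (10), (12) and the noise bound, for large $K$,

$$d_{j+1}\le\rho\,d_j+Cr^{-1/2}Y+1/K+C\sqrt{\bar\eta_j}.$$

We have $d_0\le C(1+Y)$ and $\rho^J\le1/K$. Summing the recursion yields

$$d_J\le Cr^{-1/2}Y+C(\sqrt\eta+1/K).$$

Now use (13), $L$-smoothness and $\mu Y\le\|\nabla F(u)-\nabla F(\bar u)\|_2$. We obtain

$$\|\nabla F(x_J)-\nabla F(\bar x)\|_2\le\Big(\frac\delta{m_S}+\frac C{\sqrt r}\Big)\|\nabla F(u)-\nabla F(\bar u)\|_2+C\Big(\sqrt\eta+\frac1K\Big).\tag{14}$$

**All epochs.** Let $g_p$ be $\|\nabla F(\cdot)\|_2$ at the start of epoch $p$. The point $\bar x$ of the $Q$-phase is the point $\bar u$ of the $P$-phase, so we can apply (14) twice. The ratios $\delta/m_S$ are $1$ and $1/2$. For large $K$,

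$$g_{p+1}\le\tfrac23g_p+C\big(\sqrt{\eta^{(p)}}+1/K\big).$$

Since $(2/3)^E\le K^{-1/2}$ and $\sum_l(2/3)^l(3/2)^{l/2}<\infty$, we get $g_E\le CK^{-1/2}$. Finally, $\|v_T\|_2\le g_E/\mu$. ∎

## D Lower Bounds

On $\mathcal Q_\lambda$, put $m_i=s_i/n$ and $S_{i,c}=\eta_i\sum_{l<m_i}(1-\eta_i\lambda_c)^l$. Algorithm 1 becomes

$$v_{i+1}=v_i-A_iv_{k(i)}+b_i+\varepsilon_i,\qquad A_i=\sum_c\lambda_cS_{i,c},\quad b_i=S_{i,2}-S_{i,1}.$$

The $\varepsilon_i$ are independent and centered, with variances

$$V_i=\eta_i^2\sum_c\sum_{l<m_i}(1-\eta_i\lambda_c)^{2l}.$$

For $-1\le i<T$, let $q_i$ be the value $x_T$ of the solution of

$$x_l=0\ \ (l\le i),\qquad x_{i+1}=1,\qquad x_{l+1}=x_l-A_lx_{k(l)}\ \ (l>i).\tag{15}$$

By linearity, with sums over $0\le i<T$,

$$\mathcal E(\lambda)=q_{-1}^2+\Big(\sum_iq_ib_i\Big)^2+\sum_iq_i^2V_i,\qquad q_{-1}+\sum_iq_iA_i=1.\tag{16}$$

The second identity holds because the constant sequence $1$ solves the recursion with forcing term $A_i$.

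### D.1 Proof of Theorem 3(a)

**The rounds $i\ge i_0$.** Here $\lambda\gamma_i\le1/e$, so $m_i\eta_i\lambda_c\le\frac{3}{4e}<\frac12$. Hence $(1-\eta_i\lambda_c)^l\in[1/2,1]$ for $l\le m_i$, and $0\le A_i\le\lambda\gamma_i$. If $m_i\ge2$, the mean value theorem gives

$$b_i\ge a\lambda\eta_i^2\sum_{l<m_i}l\ge\frac{a\lambda}{4n^2}\gamma_i^2.\tag{17}$$

**Positivity.** We claim that $0\le q_i\le1$ for $i\ge i_0$. We show by induction on $l>i$ that the solution of (15) satisfies

$$\exp(-eA_l)\,x_l\le x_{l+1}\le x_l.$$

If $k(l)\le i$, then $x_{l+1}=x_l$. Otherwise put $y=eA_l$. The induction hypothesis and (2) give

$$0<x_{k(l)}\le x_l\exp\Big(e\sum_{j=k(l)}^{l-1}A_j\Big)\le x_le^{1-y}.$$

Therefore $x_l\ge x_{l+1}\ge(1-ye^{-y})x_l\ge e^{-y}x_l$, where the last step is $e^y\ge1+y$. This proves the claim.

**Conclusion.** Let $\epsilon=\sqrt{\mathcal E(\lambda)}$. By Cauchy–Schwarz, $\sum_c|S_{i,c}|\le\sqrt{s_iV_i}$. Applying Cauchy–Schwarz again and using (16), every set $I$ of rounds satisfies

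$$\sum_{i\in I}|q_i|\sum_c|S_{i,c}|\le\epsilon\Big(\sum_{i\in I}s_i\Big)^{1/2}.\tag{18}$$

Let $I$ consist of the rounds with $i<i_0$ or $m_i=1$. They contain at most $K_0+nT$ samples. By (16) and (18),

$$\sum_{i\notin I}q_iA_i\ge1-\epsilon\big(1+2\lambda\sqrt{K_0+nT}\big).$$

If the right side is below $1/2$, the asserted bound on $\epsilon^2$ follows at once. Otherwise $\sum_{i\notin I}q_i\gamma_i\ge1/(2\lambda)$. Then (17), $0\le q_i\le1$ and Cauchy–Schwarz give

$$\sum_{i\notin I}q_ib_i\ge\frac{a\lambda}{4n^2}\sum_{i\notin I}(q_i\gamma_i)^2\ge\frac a{16n^2\lambda T}.$$

Rounds with $m_i=1$ have $b_i=0$. By (18), the rounds $i<i_0$ contribute at most $\epsilon\sqrt{K_0}$ to $\sum_iq_ib_i$ in absolute value. By (16), the whole sum is at most $\epsilon$ in absolute value. Hence

$$(1+\sqrt{K_0})\,\epsilon\ge\frac{a}{16n^2\lambda T}.\qquad∎$$

### D.2 Proof of Theorem 3(b)

By (16), $\mathcal E$ is a polynomial in $\lambda$, so we may evaluate it at complex points. Choose $\mu'\in(\mu,(\mu+L)/2]$ and $\theta$ with $\mu'D<\theta<1$.

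For real $\lambda\in[\mu/e,\mu']$ we have $m_i\eta_i\lambda_c<3/4$, so $A_i/\gamma_i\in[\lambda/4,\lambda]$. For complex $\lambda$ we have $|S_{i,c}|\le(\gamma_i/n)e^{|\lambda_c|D}$. By Cauchy's estimate, the functions $A_i(\lambda)/\gamma_i$ are thus uniformly Lipschitz on bounded sets. So there is an open rectangle $\Omega\supset[\mu/e,\mu']$, independent of the schedule, on which

$$|A_i|\le\theta\gamma_i/D,\qquad\operatorname{Re}A_i\ge\theta|A_i|.$$

On $\Omega$, the solution of (15) satisfies $|x_l|\le1$, by induction on $l$. The step is trivial if $k(l)\le i$. Otherwise, (2) gives $|x_l-x_{k(l)}|\le\theta-|A_l|$. Writing $x_{l+1}=(1-A_l)x_l+A_l(x_l-x_{k(l)})$, we get

$$|x_{l+1}|\le1-\operatorname{Re}A_l+\tfrac12|A_l|^2+|A_l|(\theta-|A_l|)\le1.$$

Thus $|q_i|\le1$. Since $b_i$ and $V_i$ are bounded on $\Omega$, we have $|\mathcal E|\le CT^2$ there.

We now use the two-constants theorem (Ransford, 1995, Section 4.3). Suppose that a holomorphic function is bounded by $M_1$ on $\Omega$ and by $M_2$ on a segment $\Gamma\subset\Omega$. Then its modulus at $\lambda_0\in\Omega\setminus\Gamma$ is at most $M_2^\omega M_1^{1-\omega}$, where $\omega\in(0,1)$ is the harmonic measure of $\Gamma$ in $\Omega\setminus\Gamma$ at $\lambda_0$.

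Take $\Gamma=[\mu,\mu']$ and $\lambda_0=1/(eD)\in(\mu/e,\mu)$. By part (a),

$$c_0T^{-2}\le\mathcal E(\lambda_0)\le(C/K)^\omega(CT^2)^{1-\omega}.$$

Hence $T=\Omega(K^{\omega/(4-2\omega)})$.

As $D$ decreases to $1/(e\mu)$, we may keep $\mu'$ and $\Omega$ fixed. Then $\lambda_0$ tends to the endpoint $\mu$ of $\Gamma$, which is a regular boundary point. So $\omega\to1$ and the exponent tends to $1/2$. ∎

### D.3 Proof of Corollary 2

For all large $i$, the inequality $s_j/t_j\le\ln(t_j/t_{j-1})$ gives

$$\sum_{j=k(i)}^i\gamma_j\le\alpha\ln\frac{t_i}{t_i-\tau(t_i)}\le\frac1{e\mu}.$$

Theorem 3(a) applies with a fixed $i_0$, so the error after round $i$ is $\Omega(i^{-2})$. If this error is $O(1/t_i)$, then $t_i=O(i^2)$. ∎
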